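# Strong Faithfulness Has a Graphical Characterization, and Forces Sparse Bayesian Networks to be Deep or Thin

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how strongly a distribution can exhibit all the dependencies of a given Bayesian-network structure. The margin of a distribution is its least gain in explained variance over all d-connected triples. For every DAG on $n$ nodes, the best possible margin is, up to a factor of $2n$, the reciprocal of a graphical quantity: the length of the longest *ladder*. Ladders also bound conditional mutual information and partial correlation. We then show that a bounded-degree network with inverse-polynomial margin has treewidth polynomial in its depth and $\log n$. If the depth is also bounded, the treewidth is $O(\log n)$. Finally, we find the best margin of a random DAG with edge probability $\theta$. It is $\exp(-\Theta(1/\theta))$ above the giant-component threshold, as long as $\theta=o(1/\log n)$. No parametric or noise assumption is made.

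## 1 INTRODUCTION

Much of the theory of learning Bayesian networks assumes that every dependence permitted by the graph can be seen in the data. With unlimited data, this *faithfulness* assumption is well supported. Meek (1995) shows that it holds for almost all multinomial and Gaussian parameters, and Boeken, Forré and Mooij (2024) prove nonparametric analogues. Chickering, Meek and Heckerman (2003) give explicit faithful tables for every DAG, and use them to prove that learning is NP-hard even with an independence oracle. They end by remarking that guaranteeing large-sample behavior would take exponentially many records.

With finite data, the dependencies must be bounded away from zero. This is *strong faithfulness*, under which Zhang and Spirtes (2003) and Kalisch and Bühlmann (2007) prove uniform and high-dimensional consistency. Uhler, Raskutti, Bühlmann and Yu (2013) show that the Gaussian parameters violating it can have large volume. That leaves a more basic question: given the graph, how strongly faithful can *any* distribution be? Noise weakens dependence along long paths, but this does not answer the question, because the tables may be nearly deterministic and the state spaces may be large.

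We answer the question for every DAG. We define a graphical invariant $L(\mathcal G)$, the length of the longest ladder, and prove that the best margin $\mu(\mathcal G)$ satisfies

$$\frac{1}{2nL(\mathcal G)}\le \mu(\mathcal G)\le\frac1{L(\mathcal G)}.$$

We then use ladders to show that strong faithfulness is a structural assumption. A bounded-degree DAG of depth $d$ that admits margin $\mu$ has treewidth $O((d\log(2/\mu))^{10})$. For bounded depth, the bound improves to $O(\log(2/\mu))$. For such networks with boundedly many states, exact inference is therefore polynomial whenever an independence oracle can be simulated from polynomially many records. We also show that a typical random DAG with constant average degree above one admits only exponentially small margins, whereas typical dense DAGs admit polynomial ones.

Besides Uhler et al. (2013), the closest earlier work is by Chickering and Meek (2006), who show that a different quantitative assumption, monotone DAG faithfulness, conflicts with faithfulness on some graphs. Chaves et al. (2014) derive information inequalities from DAGs, and Drton, Henckel, Hollering and Misra (2024) study which near-independencies imply others in Gaussian models. Our construction borrows two ideas from secret sharing. One is to share a secret separately for each authorized set (Ito, Saito and Nishizeki, 1987). The other is the use of linear schemes for graph connectivity, due to Benaloh and Rudich (see Beimel, 2011).

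## 2 BACKGROUND

Throughout, $\mathcal G$ is a DAG with at least one edge on a set $\mathbf V$ of $n$ variables. Sets of variables are bold, and $\mathbf Z+T$ means $\mathbf Z\cup\{T\}$. The DAG *includes* a distribution if the distribution factorizes according to it. The sets $An(\mathbf Y)$ and $De(\mathbf Y)$ of ancestors and descendants contain $\mathbf Y$. A set is *ancestral* if it contains its ancestors. The *depth* of $\mathcal G$ is the greatest number of nodes on a directed path.

The *moral graph* $\mathcal M(\mathbf Y)$ is the undirected graph on $An(\mathbf Y)$ that joins two nodes if they are adjacent in $\mathcal G$ or have a common child in $An(\mathbf Y)$. A *sink* of an ancestral set $\mathbf A$ is a member with no child in $\mathbf A$. We often use the following fact.

**(F)** The neighbors in $\mathcal M(\mathbf A)$ of a sink of $\mathbf A$ are its parents, and are therefore pairwise adjacent.

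**Lemma 1 (Lauritzen et al., 1990)** *For disjoint sets, $\mathbf Z$ d-separates $\mathbf X$ from $\mathbf Y$ if and only if it separates them in $\mathcal M(\mathbf X\cup\mathbf Y\cup\mathbf Z)$. In that case $\mathbf X$ and $\mathbf Y$ are independent given $\mathbf Z$ in every distribution included by $\mathcal G$.*

A *bramble* in an undirected graph is a family of connected node sets, any two of which *touch*, meaning that they intersect or are joined by an edge. Its *order* is the least size of a set meeting every member. Discarding the members that meet a set $\mathbf D$ lowers the order by at most $|\mathbf D|$.

**Theorem 2 (Seymour and Thomas, 1993)** *A graph of treewidth $w$ has a bramble of order $w+1$.*

A graph has a grid as an *induced minor* if it has disjoint connected sets, or *cells*, one for each grid point, such that two cells are joined by an edge exactly when their grid points are adjacent.

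**Theorem 3 (Korhonen, 2023)** *A graph of maximum degree at most $\Delta$ with no $k\times k$ grid as an induced minor has treewidth $O(k^{10}+2^{\Delta^5})$.*

**Theorem 4 (Lee, Lee and Oum, 2012)** *For every $c>1$ there is $\eta>0$ such that the random graph on $N$ nodes with edge probability $c/N$ has treewidth at least $\eta N$ with probability tending to one.*

A *connection* is a triple $(S,T,\mathbf Z)$ in which the distinct nodes $S,T\notin\mathbf Z$ are d-connected given $\mathbf Z$. For real-valued variables with finite positive variances, let

$$R^2(S|\mathbf Z)=\mathrm{Var}(E[S|\mathbf Z])/\mathrm{Var}(S).$$

**Definition 5 (Margin)** *The* gain *of a connection is $R^2(S|\mathbf Z+T)-R^2(S|\mathbf Z)$. The* margin *of a distribution is the least gain of any connection. The supremum of the margins of the distributions included by $\mathcal G$ is $\mu(\mathcal G)$.*

For a Gaussian distribution, the gain is the squared semipartial correlation. We write $I$ for mutual information, measured in nats.

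## 3 MAIN RESULTS

Section 3.1 defines ladders and shows that they limit the margin. Section 3.2 constructs distributions that nearly attain the limit. Section 3.3 derives long ladders from large treewidth. Section 3.4 treats random DAGs, independence oracles and Gaussian models.

### 3.1 LADDERS

**Definition 6 (Ladder)** *For sets $\mathbf Y,\mathbf Z$ not containing $S$, write $\mathbf Y\preceq_S\mathbf Z$ if every path from $S$ to $\mathbf Y$ in $\mathcal M(\mathbf Y+S)$ meets $\mathbf Z$, possibly at its last node. A* ladder *at $S$ of length $k$ is a sequence of connections $(S,T_i,\mathbf Z_i)$, $1\le i\le k$, called* rungs, *with*

$$\mathbf Z_i+T_i\preceq_S\mathbf Z_{i+1}\qquad(1\le i<k).$$

*The greatest length of a ladder at any node is $L(\mathcal G)$.*

We omit the subscript when it is clear. Inclusion of sets implies $\preceq$. By Lemma 1, $(S,T,\mathbf Z)$ is a connection exactly when $\mathbf Z+T\not\preceq\mathbf Z$.

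**Lemma 7** *The relation $\preceq$ is transitive.*

**Proof:** Let $\mathbf Y\preceq\mathbf Z\preceq\mathbf W$, and let $\mathbf C$ be the component of $S$ in $\mathcal M(\mathbf Y+S)-\mathbf Z$. Then $\mathbf C$ avoids $\mathbf Y$. Each node of $\mathbf C$ has a directed path to $\mathbf Y+S$, and this path either ends at $S$ or meets $\mathbf Z$. Hence $\mathbf C\subseteq An(\mathbf Z+S)$. Moreover, every child of $\mathbf C$ in $An(\mathbf Y+S)$ lies in $\mathbf C\cup\mathbf Z$.

Take a path from $S$ to $\mathbf Y$ in $\mathcal M(\mathbf Y+S)$ and stop it at its first node in $\mathbf Z$. By these observations, the stopped path is a path of $\mathcal M(\mathbf Z+S)$. It therefore meets $\mathbf W$. □

**Theorem 8** *In any distribution included by $\mathcal G$, the gains of the rungs of a ladder sum to at most one. Likewise, for variables with arbitrary state spaces,*

$$\sum_i I(S;T_i|\mathbf Z_i)\le I(S;\mathbf V\setminus\{S\}).\tag{1}$$

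**Proof:** Suppose $\mathbf Y\preceq\mathbf Z$, and put $\mathbf Z'=\mathbf Z\cap An(\mathbf Y+S)$. By Lemma 1, $S$ is independent of $\mathbf Y\setminus\mathbf Z'$ given $\mathbf Z'$. Let $f(\cdot)$ be either $R^2(S|\cdot)$ or $I(S;\cdot)$. Then

$$f(\mathbf Y)\le f(\mathbf Y\cup\mathbf Z')=f(\mathbf Z')\le f(\mathbf Z).$$

Thus $f(\mathbf Z_i+T_i)\le f(\mathbf Z_{i+1})$. The increments $f(\mathbf Z_i+T_i)-f(\mathbf Z_i)$ therefore sum to at most $f(\mathbf V\setminus\{S\})$, which we may assume is finite. □

Ladders can be exponentially long. Consider the DAG with edges

$$V_{i-1}\to A_i\to V_i,\qquad V_{i-1}\to C_i\leftarrow V_i\qquad(1\le i\le m).$$

For $J\subseteq\{1,\dots,m\}$, let $\mathbf Z_J=\{A_i,C_i:i\in J\}$. Each $(V_0,V_m,\mathbf Z_J)$ is a connection. Order the subsets *lexicographically*: $J$ precedes $J'$ if the least index $i$ at which they differ lies in $J'$. In that case $C_i$ is absent from $\mathcal M(\mathbf Z_J+V_0+V_m)$, so a path from $V_0$ that avoids $\mathbf Z_{J'}$ cannot get beyond $V_{i-1}$. Up to that point the two conditioning sets agree. Hence $\mathbf Z_J+V_m\preceq\mathbf Z_{J'}$, and we have a ladder of length $2^m$.

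### 3.2 A CONSTRUCTION THAT MEETS THE LADDER BOUND

The construction uses one operation. Let $Q$ be a node holding a bit $\beta$, and let $\mathbf Y\not\ni Q$ contain a descendant of $Q$. To *send $\beta$ from $Q$ to $\mathbf Y$*, we label the edges within $An(\mathbf Y+Q)$ by bits. Let $\partial(X)$ be the sum modulo two of the labels at $X$. In topological order, each node chooses its outgoing labels uniformly subject to

$$\partial(Q)=\beta,\qquad \partial(X)=0\ \text{ for }X\notin\mathbf Y+Q.$$

This is possible because every constrained node has a child in $An(\mathbf Y+Q)$. The *share* of a node consists of its outgoing labels and the sum of its incoming labels. Nodes outside $An(\mathbf Y+Q)$ have empty shares. Each node generates its share from its parents' shares and its own randomness, together with $\beta$ in the case of $Q$.

**Lemma 9** *The shares of $\mathbf Y$ determine $\beta$. If $Q\notin\mathbf Z$ and $\mathbf Y\not\preceq_Q\mathbf Z$, the joint law of the shares of $\mathbf Z$ does not depend on $\beta$.*

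**Proof:** The values $\partial(X)$ sum to zero, so $\beta=\sum_{Y\in\mathbf Y}\partial(Y)$. This proves the first claim.

For the second, take a path in $\mathcal M(\mathbf Y+Q)$ from $Q$ to some $Y\in\mathbf Y$ that avoids $\mathbf Z$. For each edge of the path, flip its label if it is an edge of $\mathcal G$. Otherwise flip the labels of the two edges from its ends to a common child. In total, these flips change $\partial$ only at $Q$ and $Y$. They change no share in $\mathbf Z$, because no flipped edge leaves $\mathbf Z$ and the flips into a node of $\mathbf Z$ come in pairs.

The flips thus give a bijection between the admissible labelings for $\beta=0$ and those for $\beta=1$ that preserves the shares of $\mathbf Z$. Given $\beta$, all admissible labelings are equally likely. □

**Theorem 10** *Let $L=L(\mathcal G)$. For every $\mu<1/(n(L+1))$, the DAG $\mathcal G$ includes a distribution with finitely many states and margin at least $\mu$.*

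**Proof:** For $Q\notin\mathbf Y$, let $\mathrm{rk}_Q(\mathbf Y)$ be the greatest length of a ladder at $Q$ whose last rung $(Q,T,\mathbf Z)$ has $\mathbf Z+T\preceq_Q\mathbf Y$. If there is no such ladder, the rank is zero. By Lemma 7, rank is monotone with respect to $\preceq_Q$. Appending a rung shows that

$$\mathrm{rk}_Q(\mathbf Z)<\mathrm{rk}_Q(\mathbf Z+T)\le L\quad\text{for every connection }(Q,T,\mathbf Z).\tag{2}$$

For every node $S$, every $Q\in An(S)$ and every $\ell\in\{0,\dots,L\}$, create an independent *system* $(S,Q,\ell)$. In this system, $Q$ draws a uniform bit $\beta_{S,Q,\ell}$ and sends it, with fresh randomness each time,

1. to $\{S\}$, if $Q\ne S$; and
2. if $\ell\ge1$, to every $\mathbf Y\not\ni Q$ that contains a descendant of $Q$ and has $\mathrm{rk}_Q(\mathbf Y)=\ell$.

The *state* of a node consists of all its shares and all the bits it draws. The law of the states is included by $\mathcal G$. By Lemma 9, the state of $S$ determines

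$$w_S=\sum_{Q\in An(S)}\sum_{\ell=0}^{L}(-1)^{\beta_{S,Q,\ell}}.$$

Number the states of $S$, and give $S$ the real value $w_S$ plus $\varepsilon$ times the number of its state. For small $\varepsilon>0$ this coding is one-to-one, so conditioning on values is the same as conditioning on states. As $\varepsilon\to0$, each gain tends to the corresponding gain for predicting $w_S$.

The systems are independent, so $\mathrm{Var}(E[w_S|\mathbf Z])$ is the sum of the explained variances of the individual signs. Each term is nondecreasing in $\mathbf Z$, and $\mathrm{Var}(w_S)\le n(L+1)$. It therefore suffices to find, for each connection $(S,T,\mathbf Z)$, one bit $\beta_{S,Q,\ell}$ that is independent of $\mathbf Z$ and determined by $\mathbf Z+T$.

Take a path from $S$ to $T$ that is active given $\mathbf Z$. Let $S\leftarrow\cdots\leftarrow Q$ be its longest initial segment of this form, where possibly $Q=S$. The segment avoids $\mathbf Z$. Thus $Q\notin\mathbf Z$, and if $Q\neq S$ then $\{S\}\not\preceq_Q\mathbf Z$. By Lemma 9, sending a bit from $Q$ to $\{S\}$ reveals nothing to $\mathbf Z$. If $Q=T$, the bit $\beta_{S,Q,0}$ is as required.

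Otherwise the path leaves $Q$ along an outgoing edge. Then $(Q,T,\mathbf Z)$ is a connection. Following the path to its first collider, or to $T$, shows that $\mathbf Z+T$ contains a descendant of $Q$. Put $\ell=\mathrm{rk}_Q(\mathbf Z+T)$. The bit $\beta_{S,Q,\ell}$ is sent to $\mathbf Z+T$, which therefore determines it.

By (2) and monotonicity, every set $\mathbf Y$ of rank $\ell$ has $\mathbf Y\not\preceq_Q\mathbf Z$. So in each sending of this bit, the law of the shares of $\mathbf Z$ does not depend on the bit. The sendings are independent given the bit, and hence the bit is independent of $\mathbf Z$. □

Our characterization follows.

**Theorem 11** *Every DAG $\mathcal G$ with $n$ nodes and at least one edge satisfies*

$$\frac1{2nL(\mathcal G)}\le\mu(\mathcal G)\le\frac1{L(\mathcal G)}.$$

**Proof:** Combine Theorems 8 and 10, using $L(\mathcal G)\ge1$. □

### 3.3 LADDERS FROM TREEWIDTH

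For an integer $b\ge2$, call $\mathcal G$ *$b$-local* if each node has at most $b$ ancestors and at most $b$ descendants. A DAG of depth $d$ and maximum degree $\Delta\ge2$ is $\Delta^d$-local. In a $b$-local DAG, a node $X$ and its moral neighbors lie in $An(De(X))$, so they number at most $b^2$.

We build a ladder at $S$ by repeatedly splitting a partial path in two. A *position* is a tuple $(\mathbf A,\mathbf U,\mathbf Z,H)$. Here $\mathbf A$ is ancestral, the sets $\mathbf U,\mathbf Z,\{H\}$ are disjoint subsets of $\mathbf A$, $S\in\mathbf U+H$, and:

**(P1)** Every neighbor of $\mathbf U$ in $\mathcal M(\mathbf A)$ lies in $\mathbf U\cup\mathbf Z+H$.

**(P2)** $\mathcal M(\mathbf Z+S+H)$ has a path from $S$ to $H$ within $\mathbf U+H$.

We call $H$ the *head*. The *residual graph* $\mathcal R$ is $\mathcal M(\mathbf A)-(\mathbf U\cup\mathbf Z)$. A node of $\mathbf A$ is *clean* if it is not in $An(\mathbf U\cup\mathbf Z)$. Descendants in $\mathbf A$ of clean nodes are clean. A position *carries* a bramble of the skeleton if all members consist of clean nodes in the component of $H$ in $\mathcal R$.

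**Lemma 12** *In a $b$-local DAG, let the position $(\mathbf A,\mathbf U,\mathbf Z,H)$ carry a bramble of order $k>10b^6$. Then there are positions $(\mathbf A_i,\mathbf U_i,\mathbf Z_i,H_i)$, $i=1,2$, each carrying a bramble of order at least $k-10b^6$, such that*

$$\mathbf A_i\subseteq\mathbf A,\qquad \mathbf U+H\subseteq\mathbf U_i,\qquad \mathbf Z\subseteq\mathbf Z_1,\qquad\mathbf Z_1+H_1\subseteq\mathbf Z_2.$$

**Proof:** Distances are measured from $H$ in $\mathcal R$, and $N[\cdot]$ denotes closed neighborhood in $\mathcal R$.

*Finding exits.* List the component of $H$ as $X_1=H,X_2,\dots$ by nondecreasing distance. Let $\mathfrak B_j$ consist of the bramble members that avoid $N[\{X_1,\dots,X_j\}]$. Its order falls by at most $b^2$ at each step and eventually reaches zero. Fix the least $j$ at which the order is at most $k-5b^6$. The order is then greater than $k-5b^6-b^2$, and hence greater than $4b^6$. Put $\mathbf B=N[\{X_1,\dots,X_j\}]$, and let $\rho$ be the distance of $X_j$.

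If $|\mathbf D|\le4b^6$, some member of $\mathfrak B_j$ avoids $\mathbf D$. Let $\mathbf K(\mathbf D)$ be its component in the skeleton restricted to the clean nodes outside $\mathbf B\cup\mathbf D$. Every bramble member outside $\mathfrak B_j$ is connected, meets $\mathbf B$ and touches $\mathbf K(\mathbf D)$. It therefore contains a clean node of $\mathbf B\cup\mathbf D$ with a skeleton neighbor in $\mathbf K(\mathbf D)$. There are at least $5b^6$ such nodes, since together with a hitting set for $\mathfrak B_j$ they hit the whole bramble. Call those outside $\mathbf D$ the *exits for $\mathbf D$*. There are at least $5b^6-|\mathbf D|$ of them.

An exit $E$ lies in $\mathbf B$ and has a neighbor in $\mathcal R$ outside $\mathbf B$. So it is not among $X_1,\dots,X_j$, and its distance is $\rho$ or $\rho+1$. By passing through its earliest listed neighbor, we obtain a shortest path $\pi(E)$ from $H$ to $E$ whose other nodes are all among $X_1,\dots,X_j$.

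*Choosing the heads.* Take a set $\mathbf E$ of $4b^5$ exits for $\emptyset$, put $\mathbf D=De(\mathbf E)$, and let $H_1$ be an exit for $\mathbf D$. Call $E\in\mathbf E$ *spoiled* if a directed path within $\mathcal R$, possibly trivial, leads from $N[\pi(H_1)]$ to a descendant of $E$.

Directed paths have at most $b-1$ edges and $E$ is clean, so such a path starts at distance at least $\rho-2b+2$. Its first node is thus equal or adjacent to one of the last $2b+1$ nodes of $\pi(H_1)$. Consequently at most $(2b+1)b^2\cdot b\cdot b<4b^5$ exits are spoiled. Let $H_2\in\mathbf E$ be unspoiled.

Let $\mathbf P$ be the set of nodes of $\pi(H_1)$ and $\pi(H_2)$ other than $H_1,H_2$. Let $\mathbf W=N[\mathbf P]\setminus\mathbf P$. Then $H_1,H_2\in\mathbf W$ and $\mathbf P\cup\mathbf W\subseteq\mathbf B$. Define

$$\mathbf A_1=\mathbf A\setminus De(H_2),\qquad\mathbf A_2=\mathbf A,$$

$$\mathbf U_i=\mathbf U\cup(\mathbf P\cap\mathbf A_i),\qquad\mathbf Z_i=\mathbf Z\cup\big((\mathbf W\cap\mathbf A_i)\setminus\{H_i\}\big).$$

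Because $H_2$ is clean and unspoiled, $\mathbf A_1$ contains $\mathbf U$, $\mathbf Z$ and $N[\pi(H_1)]$. The required inclusions and (P1) now follow from the definitions.

*Verifying (P2).* We first show that each $X\in\mathbf P$ outside $An(\mathbf Z+S)$ has a child in $\mathcal R$. If $X\ne H$, it is interior to a shortest path, so by (F) it has a child in $\mathbf A$. The child is not in $\mathbf Z$, and by (P1) it is not in $\mathbf U$.

If $X=H$, then $H$ is a sink of $An(\mathbf Z+S+H)$, so its predecessor on the old (P2) path is a parent in $\mathbf U$. By (P1), the second node of $\pi(H_1)$ has no neighbor in $\mathbf U$, and thus is not a parent of $H$. It is either a child of $H$, or it shares with $H$ a child that lies in neither $\mathbf U$ nor $\mathbf Z$.

Now start at any node of $N[\pi(H_i)\setminus\{H_i\}]$ and follow children in $\mathcal R$ while in $\mathbf P$. We reach $An(\mathbf Z+S)$ or a node of $\mathbf W$. When $i=1$, that node of $\mathbf W$ is in $\mathbf A_1$, because $H_2$ is unspoiled. So the starting node lies in $An(\mathbf Z_i+S+H_i)$.

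Every common child in $\mathbf A$ of consecutive nodes of $\pi(H_i)$ is such a starting node or lies in $\mathbf Z$, since (P1) excludes $\mathbf U$. Hence $\pi(H_i)$ is a path of $\mathcal M(\mathbf Z_i+S+H_i)$. That graph contains $H$, and so it contains $\mathcal M(\mathbf Z+S+H)$. Appending $\pi(H_i)$ to the old path proves (P2).

*Keeping a bramble.* Let $\mathbf F$ be the set of clean nodes outside $\mathbf B$ that are ancestors of $\mathbf P\cup\mathbf W$. Such a node has distance at least $\rho$. Its descendant in $\mathbf P\cup\mathbf W$ is therefore equal or adjacent to a node of $\mathbf P$ at distance at least $\rho-b$. There are at most $2(b+1)$ such nodes of $\mathbf P$, so $|\mathbf F|\le2(b+1)b^3\le3b^4$.

The members of $\mathfrak B_j$ that avoid $\mathbf F\cup De(H_2)$ are clean in both new positions. They form a bramble of order at least $k-5b^6-b^2-3b^4-b\ge k-10b^6$. Finally, $\mathbf K(\mathbf D)$ survives in the first new residual graph, is adjacent to $H_1$, and touches every member. The same holds for $\mathbf K(\emptyset)$ and $H_2$ in the second. So both positions carry this bramble. □

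**Theorem 13** *If $\mathcal G$ is $b$-local and its skeleton has treewidth $w$, then $L(\mathcal G)\ge2^{\lfloor w/(10b^6)\rfloor}$.*

**Proof:** Consider a position that carries a bramble of order greater than $10b^6m$, with $H\neq S$ if $m=0$. We claim that there is a ladder at $S$ of length $2^m$ whose rungs $(S,T,\mathbf Z')$ all satisfy $\mathbf Z\subseteq\mathbf Z'$ and $\mathbf Z'+T\subseteq\mathbf A\setminus\mathbf U$.

For $m=0$, (P2) gives the rung $(S,H,\mathbf Z)$. For $m\ge1$, apply Lemma 12 and then the induction hypothesis to both new positions. By (P1),

$$\mathbf A_1\setminus\mathbf U_1\ \preceq\ \mathbf Z_1+H_1\ \subseteq\ \mathbf Z_2,$$

so the first ladder can be followed by the second. This proves the claim.

Take a bramble of order $w+1$ from Theorem 2, choose $S$ in one of its members, and start from the position $(\mathbf V,\emptyset,\emptyset,S)$. If the exponent is zero, any edge supplies a ladder. □

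The next result permits arbitrarily many ancestors and descendants.

**Theorem 14** *If $\mathcal G$ has depth $d$ and $\mathcal M(\mathbf V)$ has the grid of side $16q+3$ as an induced minor, then $L(\mathcal G)\ge2^{\lfloor q/(2d)\rfloor}$.*

**Proof:** Let $m=\lfloor q/(2d)\rfloor$, and assume $m\ge1$. The *level* of a node is the number of nodes on a longest directed path ending there. Let $\mathbf V_\ell$ be the ancestral set of nodes of level at most $\ell$. The level of a moral edge is the least $\ell$ for which it lies in $\mathcal M(\mathbf V_\ell)$.

*A base path and its detours.* Put $h=8q+1$, and index the rows and columns of the grid by $-h,\dots,h$. A *traversal* of an induced path of the grid is an induced path of $\mathcal M(\mathbf V)$ that visits exactly its cells, in order. Any node of the first cell and any node of the last are joined by a traversal, obtained by shortcutting a walk through the cells.

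A *half-line* is a sequence of cells $(i,1),\dots,(i,h)$ with $i\ne0$, or its image under a symmetry of the grid. Among all traversals of half-lines, choose $\pi$ to minimize the greatest level of an edge, and call that level $\ell_0$. By symmetry, we may assume that $\pi$ lies in a negative row and in columns $1,\dots,h$.

For $1\le t\le q$, consider the grid path that follows column $8t-5$ from the row of $\pi$ to row $h$, crosses to column $8t-1$, and returns to the row of $\pi$. Take a traversal with both ends on $\pi$. Trim it to start at the last outbound node on or adjacent to $\pi$, and to end at the first such inbound node. Call the result the *detour* $\delta_t$. It is disjoint from $\pi$, and only its ends have neighbors on $\pi$. It contains traversals of two half-lines in rows $1,\dots,h$, so it has at least $2h>2d+1$ nodes.

Attach the first node of $\delta_t$ to its first neighbor on $\pi$, and the last node to its last neighbor. Substituting any collection of detours for the parts of $\pi$ that they bypass gives an induced path of $\mathcal M(\mathbf V)$, by the spacing of the columns. Call these paths *routes*.

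Let $e_t$ be an edge of greatest level $\ell_t$ among the edges of $\delta_t$ and its two attaching edges. The choice of $\pi$ gives $\ell_t\ge\ell_0$. If equality holds, choose $e_t$ in one of the two half-line traversals, so that its ends have no neighbors on $\pi$. More than $d$ nodes of $\delta_t$ lie on one side of $e_t$.

Keep $m$ detours that agree on this side and have the same level $\ell_t=\ell$. Reversing $\pi$ if necessary, assume that the long part $\delta_t^-$ precedes $e_t$. Let $\pi$ run from $S$ to $T$, and renumber the kept detours $1,\dots,m$ in this direction. Every route using only kept detours is an induced path of $\mathcal M(\mathbf V_\ell)$.

*Switches.* The ends of $e_t$ are interior to a route, so by (F) they have levels below $\ell$. As $e_t$ has level $\ell$, it is not an edge of $\mathcal G$, and all common children of its ends in $\mathbf V_\ell$ have level $\ell$. Let $\mathbf C_t$ be the set of these children. They are sinks of $\mathbf V_\ell$, and so are not interior to any route. They differ from $S$ and $T$, which have no neighbor on a detour.

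Deleting any collection of the sets $\mathbf C_t$ from $\mathbf V_\ell$ removes the corresponding edges $e_t$ and no other edge of any route. To see this, note that the ends of a removed edge $e$ form a clique with the ends of one of those $e_t$. If $e$ is a detour edge or an attaching edge, it lies on a common induced path with $e_t$, so $e=e_t$. If $e$ lies on $\pi$, the clique is impossible when $\ell=\ell_0$, and $e$ survives in $\mathcal M(\mathbf V_{\ell_0})$ when $\ell>\ell_0$.

For $J\subseteq\{1,\dots,m\}$, let $\pi_J$ be the route using the detours in $J$, and put

$$\mathbf A_J=\mathbf V_\ell\setminus\bigcup_{t\notin J}\mathbf C_t,\qquad \mathbf O_J=\pi_J\cup\bigcup_{t\notin J}\delta_t^-,\qquad\mathbf Z_J=\mathbf A_J\setminus\mathbf O_J.$$

*Each $(S,T,\mathbf Z_J)$ is a connection.* Suppose that $X\in\mathbf A_J$ is outside $An(\mathbf Z_J+S+T)$. It has a directed path within $\mathbf O_J$ to a sink $W\ne S,T$ of $\mathbf A_J$. By (F), $W$ is the last node of some $\delta_t^-$ with $t\notin J$. By (F) again, $W$ has no neighbor on $\pi$ in $\mathcal M(\mathbf A_J)$, because its predecessor on $\delta_t$ has none. In that graph, therefore, only the first node of $\delta_t^-$ has neighbors in the rest of $\mathbf O_J$.

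The directed path has at most $d$ nodes, so $X$ is a node of $\delta_t^-$ other than the first. Thus $X$ is neither on $\pi_J$ nor a child of a node on $\pi_J$. It follows that $\pi_J$ is a path of $\mathcal M(\mathbf Z_J+S+T)$, and it avoids $\mathbf Z_J$.

*The connections form a ladder.* Let $J$ precede $J'$ lexicographically, with first difference $t$. Let $\mathbf P$ consist of $\pi_{J'}$ up to the last node of $\delta_t^-$, together with all $\delta_s^-$ for $s<t$ and $s\notin J$. Then $\mathbf P\subseteq\mathbf O_J\setminus\{T\}$.

A node of $\mathbf A_J\setminus\mathbf Z_{J'}$ lies in $\mathbf O_{J'}$ or in some $\mathbf C_s$ with $s>t$. The only moral edge from $\mathbf P$ to $\mathbf O_{J'}\setminus\mathbf P$ is $e_t$, which is absent from $\mathcal M(\mathbf A_J)$. For $s>t$, the neighbors of $\mathbf C_s$ in that graph are on or adjacent to $\delta_s$ by (F), so they are outside $\mathbf P$.

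Hence every path from $S$ in $\mathcal M(\mathbf A_J)$ that avoids $\mathbf Z_{J'}$ stays in $\mathbf P$. This gives $\mathbf Z_J+T\preceq\mathbf Z_{J'}$, and the ladder has length $2^m$. □

We can now state the structural consequence of strong faithfulness.

**Theorem 15** *Let $\mu>0$. Suppose that $\mathcal G$ includes a distribution with margin at least $\mu$, or a distribution with at most $r\ge2$ states per variable in which every connection has $I(S;T|\mathbf Z)\ge\mu\ln r$. Let $w^*$ be the treewidth of $\mathcal M(\mathbf V)$.*

1. *If $\mathcal G$ has depth $d$ and maximum degree $\Delta$, then $w^*=O\big((d\log(2/\mu))^{10}+2^{\Delta^{10}}\big)$.*
2. *If $\mathcal G$ is $b$-local, then $w^*<10b^7\log_2(2/\mu)$.*

**Proof:** Under either hypothesis, Theorem 8 gives $L(\mathcal G)\le1/\mu$.

For the first claim, Theorem 14 excludes the grid with $q=2d\lfloor\log_2(2/\mu)\rfloor$. The moral graph has degree at most $\Delta^2$, so Theorem 3 applies.

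For the second, Theorem 13 gives a tree decomposition of the skeleton whose bags have at most $10b^6\log_2(2/\mu)$ nodes. Adding to each bag the parents of its nodes yields a tree decomposition of the moral graph, with bags at most $b$ times as large. □

### 3.4 EXTENSIONS

We first bound ladders from above.

**Lemma 16** *If $\mathcal G$ has $a$ ancestral sets, then $L(\mathcal G)\le na$.*

**Proof:** Put $\mathbf Y_i=\mathbf Z_i+T_i$ for the rungs of a ladder at $S$. For $i<j$, Lemma 7 gives $\mathbf Y_i\preceq\mathbf Z_j\preceq\mathbf Y_j$. Since $\mathbf Y_j\not\preceq\mathbf Z_j$, we also have $\mathbf Y_j\not\preceq\mathbf Y_i$.

Suppose that $An(\mathbf Y_i+S)=An(\mathbf Y_j+S)=\mathbf A$. Then the component of $S$ in $\mathcal M(\mathbf A)-\mathbf Y_j$ is strictly contained in its component in $\mathcal M(\mathbf A)-\mathbf Y_i$. So each ancestral set accounts for at most $n$ rungs. □

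This shows that Theorem 15 needs a dependence on depth. Add a Hamiltonian path to a bounded-degree expander, and orient all edges along the path. The result has linear treewidth but only $n+1$ ancestral sets, so its best margin is $\Omega(n^{-3})$.

Next, let $\mathcal G(n,\theta)$ contain each edge $i\to j$, $i<j$, independently with probability $\theta\in(0,1)$. This is the graph model simulated by Kalisch and Bühlmann (2007). We set $\mu=1$ for an edgeless graph.

**Theorem 17** *Fix $c>0$. Each of the following holds for $\mathcal G=\mathcal G(n,\theta)$ with probability tending to one.*

1. *If $c<1$ and $\theta\le c/n$, then $\mu(\mathcal G)\ge n^{-O(1)}$.*
2. *For every $\theta$, $\mu(\mathcal G)\ge e^{-2/\theta}/(2n^4)$.*
3. *If $c>1$ and $c/n\le\theta=o(1)$, then $L(\mathcal G)\ge e^{\gamma/\theta}$ and $\mu(\mathcal G)\le e^{-\gamma/\theta}$, where $\gamma>0$ depends only on $c$.*

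**Proof:** In the first case all components have $O(\log n)$ nodes (Erdős and Rényi, 1960). Restricting a ladder at $S$ to the component of $S$ leaves a ladder. Apply Lemma 16 to that component, and then apply Theorem 11.

For the second claim, a set $\mathbf A$ is ancestral with probability $(1-\theta)^s$, where $s$ counts the pairs $i<j$ with $i\notin\mathbf A$ and $j\in\mathbf A$. The counts for the individual $j$ form an integer partition of $s$, which determines $\mathbf A$ given $|\mathbf A|$. The expected number of ancestral sets is therefore at most

$$(n+1)\prod_{i\ge1}\frac1{1-(1-\theta)^i}=(n+1)\exp\sum_{j\ge1}\frac1{j((1-\theta)^{-j}-1)}\le(n+1)e^{2/\theta},$$

using $(1-\theta)^{-j}-1\ge j\theta$. By Markov's inequality there are at most $n^2e^{2/\theta}$ ancestral sets with probability tending to one. Lemma 16 and Theorem 11 give the claim.

For the third claim, a ladder in the subgraph on an ancestral set is a ladder in $\mathcal G$. So we may restrict to the first $N=\lceil c/\theta\rceil$ nodes. Here $N\to\infty$ and $c\le N\theta\le c+1$. By Theorem 4 and monotonicity, their skeleton has treewidth at least $\eta N$ with probability tending to one.

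In this subgraph, call a node *good* if it has at most $k$ ancestors, each of degree at most $k$. The good nodes form an ancestral set and induce a $b$-local DAG with $b=k^k$. The expected number of directed paths ending at a given node is at most $(1+\theta)^N\le e^{c+1}$. Given such a path, its first node has expected degree at most $c+2$. So a node is bad with probability at most $e^{c+1}(c+3)/k$. Choose the constant $k$ to make this at most $\eta/4$.

Adding one edge changes the status only of previously good descendants of its ends, of which there are at most $2b$. By the Efron–Stein inequality, the number of bad nodes has variance $O(N^2\theta b^2)=O(N)$. With probability tending to one, at most $\eta N/2$ nodes are bad, and the good nodes induce a skeleton of treewidth at least $\eta N/2$. Theorems 13 and 8 finish the proof. □

Thus $\mu(\mathcal G)=\exp(-\Theta(1/\theta))$ when $c/n\le\theta=o(1/\log n)$ with $c>1$. Polynomial margins are attainable both in the subcritical range and when $\theta=\Omega(1/\log n)$.

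We now return to the independence oracle. Say that $N$ records *suffice* for a discrete distribution $p$ if, for every connection, some test on $N$ independent records has two properties. It rejects with probability at least $2/3$ under $p$. It rejects with probability at most $1/3$ under every distribution on the same states that satisfies the corresponding conditional independence.

**Theorem 18** *Let $\mathcal G$ include a distribution $p$ with at most $r$ states per variable. If $N$ records suffice for $p$, then $N\ge L(\mathcal G)/(5\ln r)$. If moreover $\mathcal G$ is $b$-local, with $b$ and $r$ constant, then exact inference in the network takes time polynomial in $n$ and $N$.*

**Proof:** For a connection $(S,T,\mathbf Z)$, obtain $p'$ from $p$ by replacing $p(s,t|\mathbf z)$ with $p(s|\mathbf z)p(t|\mathbf z)$. Keep the law of $\mathbf Z$ and the conditional law of the remaining variables. Then $p'$ satisfies the independence, and $KL(p\|p')=I(S;T|\mathbf Z)$. Pinsker's inequality gives

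$$1/3\le\sqrt{N\,I(S;T|\mathbf Z)/2}.$$

So every connection has information at least $1/(5N)$, and (1) gives the first claim. By Theorem 15, the moral graph has treewidth $O(\log 2N)$. The algorithm of Korhonen (2021) finds a tree decomposition of at most about twice the optimal width in time $2^{O(w^*)}n$. Junction-tree inference on it has the stated cost. □

Ladders also govern the usual Gaussian definition, under which every connection must have partial correlation greater than $\lambda$ in absolute value. A partial correlation $\varrho$ carries information $-\frac12\ln(1-\varrho^2)\ge\varrho^2/2$. For a nonsingular covariance matrix $\Sigma$, inequality (1) therefore forces

$$\lambda^2<\frac{\max_S\ln\big(\Sigma_{SS}(\Sigma^{-1})_{SS}\big)}{L(\mathcal G)}.$$

Uhler et al. (2013) take unit noise variances and weights in $[-1,1]$. Then $\Sigma_{SS}\le4^{n-1}$ and $(\Sigma^{-1})_{SS}\le n$, so the numerator is at most $2n$. Their set of $\lambda$-strongly faithful parameters is thus empty once $\lambda^2\ge2n/L(\mathcal G)$.

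Finally, Theorem 11 remains true if both the margin and the ladders are restricted to connections with $|\mathbf Z|\le k$, for any $k$. The proof is unchanged, because it only replaces a connection $(S,T,\mathbf Z)$ by a connection $(Q,T,\mathbf Z)$ with the same conditioning set.

## 4 CONCLUSION

The completeness of d-separation says that all the dependencies of a DAG can be present at once. We have shown that how large they can be at once is determined, up to a factor of $2n$, by the longest ladder. As a result, a bounded-degree network with a polynomial margin must be deep or have small treewidth, and a typical supercritical sparse DAG has no such margin under any distribution.

These results do not say that the structure cannot be learned. An algorithm may need only some of the connections. They do show that guarantees for typical sparse networks must be stated in terms of the connections actually used, because a guarantee that requires a polynomial margin on all of them applies to no distribution.

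Two questions remain open. Our construction uses very large finite state spaces, and for a fixed number of states we have proved only the upper bound in Theorem 11. We also do not know whether treewidth can be bounded linearly in $\log(2/\mu)$ while keeping a polynomial dependence on depth.
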